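# Combinatorial Causal Bandits without Causal Order: One Extra Intervention Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial causal bandits (CCB), an agent repeatedly intervenes on at most $K$ variables of a causal model and observes the rest. Algorithms that do without the causal graph have been built for one family of mechanisms at a time, usually with the help of linearity, monotonicity or a gap assumption. We treat all families at once. Let each of $n$ observed variables take its mechanism from an arbitrary finite class. Suppose that a near-optimal intervention can be found in polynomially many rounds for every known causal order and every reward function. We prove that it can then be found in polynomially many rounds with no graph information, provided that the agent may intervene on $K+1$ variables while exploring. No faithfulness, positivity or gap is assumed. The extra intervention is necessary: with budget $K$, some classes take $O(n\ln n)$ rounds when the order is known and $2^{\Omega(n)}$ rounds when it is not. We also obtain $\tilde O(T^{2/3})$ regret for every class that is learnable at the parametric rate with a known order, and we show that this exponent is optimal.

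## 1 Introduction

A multi-armed bandit agent chooses actions one at a time, either to collect reward or to identify a good action quickly. When there are exponentially many actions, it must rely on structure that links them. In causal bandits (Lattimore et al., 2016), the actions are interventions on a common causal model. Feng and Chen (2023) and Xiong and Chen (2023) showed that, for binary generalized linear models (BGLMs) on a known graph, interventions on many variables can be optimized at polynomial cost.

Feng, Xiong and Chen (2023) asked whether the graph is needed. They observed that ancestor relations suffice, and that atomic interventions reveal these relations in a BGLM, because nonnegative weights cannot cancel. This gives $\tilde O(\sqrt T)$ regret under a weight gap assumption, and $\tilde O(T^{2/3})$ regret for linear models without one. They suggested that other parametric models could also be handled without the graph.

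We study the general form of this suggestion: *if a family of mechanisms can be learned when the causal order is known, can it be learned when the order is unknown?* Discovering the order first does not work in general. Effects along different paths may cancel, and an edge may be active under only one of exponentially many actions. Trying every order costs a factor of $n!$.

The answer depends on one unit of intervention budget. Call a *probe* an allowed action together with the randomization of one more variable. Without probes, the order can be worth an exponential factor. With probes, it is worth at most a polynomial factor, whatever the mechanisms are.

Our contributions are:

- **(a)** an exponential separation between known and unknown order under the same budget (Theorem 1);
- **(b)** one algorithm that uses probes and no graph information, and whose sample complexity is polynomially bounded by that of the best known-order algorithm, for all mechanism classes and action sets (Theorem 7);
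- **(c)** an explicit bound for classes of bounded eluder dimension, including BGLMs with signed weights (Theorem 9);
- **(d)** $\tilde O(T^{2/3})$ regret bounds (Corollary 10), with a lower bound showing that the exponent is optimal at this level of generality (Theorem 1).

These results concern the number of rounds. The algorithm enumerates the model class, and we make no claim of computational efficiency.

## 2 Related Works

Two lines of work are relevant.

### 2.1 Causal Bandits

With a known graph, Yabe et al. (2018) treat tabular mechanisms, Feng and Chen (2023) and Xiong and Chen (2023) treat BGLMs, and Yan et al. (2024) treat general function classes through the eluder dimension.

With an unknown graph, Lu et al. (2021) and Konobeev et al. (2023) search for the parents of the reward under identifiability conditions. Malek et al. (2023) assume an additive outcome. Yan and Tajer (2024) study linear models in which each intervention shifts the means of its descendants by a minimum amount. Elahi et al. (2024) show that partial structure discovery suffices for no-regret learning. Shahverdikondori et al. (2025) allow unrestricted mechanisms and find that the graph on the non-reward variables does not improve worst-case regret, which is then exponential in the number of reward parents.

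To our knowledge, no earlier result compares known and unknown order for arbitrary mechanism classes.

### 2.2 Learning Causal Models and Interactive Estimation

Single-variable experiments identify a faithful causal graph from unlimited data (Eberhardt et al., 2006). That such an experiment removes exactly one factor of the joint density is Pearl's (2009) truncated factorization. Acharya et al. (2018) learn all interventional distributions on a known graph of bounded degree, and we use their notion of distance. Their analysis builds on the Hellinger subadditivity of Daskalakis and Pan (2017), which compares networks that factorize along a common graph.

Our algorithm, and the complexity measure behind it, follow the decision-estimation framework of Foster et al. (2021, 2023), specifically the model-estimation version of Chen et al. (2022). Lemmas 2 and 3 adapt their upper and lower bound arguments. The new step is the comparison between known and unknown order in Lemmas 4–6.

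## 3 Model

**Causal Models.** There are $n\ge2$ variables $X_1,\dots,X_n$, and none is hidden. Variable $X_j$ takes values in a standard Borel space with a reference probability measure $\lambda_j$. A *mechanism* $p_j$ consists of a parent set $\mathrm{Pa}(p_j)\subseteq[n]\setminus\{j\}$ and a conditional density $p_j(x)=p_j(x_j\mid x_{\mathrm{Pa}(p_j)})$ with respect to $\lambda_j$. We assume $p_j\le B$. For binary variables with uniform $\lambda_j$, every mechanism satisfies this with $B=2$, including deterministic ones.

The agent knows a finite class $\mathcal F_j$ of mechanisms for each $j$. Members of a class may have different parent sets. A *model* is any tuple $P=(p_1,\dots,p_n)\in\prod_j\mathcal F_j$ whose parent sets form an acyclic graph. We write $\mathcal M$ for the set of all models, $\mathcal M_\pi$ for those that have $\pi$ as a topological order, and $P^*\in\mathcal M$ for the true model. The mechanisms of models $Q$ and $R$ are written $q_j$ and $r_j$.

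**Combinatorial Causal Bandits.** Let $\mathcal A$ be any finite set of actions $a=do(X_S=s)$. Playing $a$ in model $P$ reveals a sample of the remaining variables from the density
$$P_a=\prod_{j\notin S}p_j,\qquad\text{evaluated at }x_S=s.$$
The reward is a known function $f(a,X)\in[0,1]$. In the usual binary setting it is a childless variable $Y$, and $\mathcal A$ is the set $\mathcal A_K$ of all interventions on at most $K$ variables other than $Y$. Dependence on $a$ allows for intervention costs. An action is $\varepsilon$-optimal if its mean reward is within $\varepsilon$ of the best in $\mathcal A$. Regret over $T$ rounds is also measured against the best action in $\mathcal A$.

**Probes.** For $j\notin S$, the probe $a+j$ performs $a$ and also sets $X_j$ to a value drawn from $\lambda_j$. Its density is
$$P_{a+j}=\prod_{k\notin S\cup\{j\}}p_k,\qquad\text{so that}\qquad P_a=p_j\,P_{a+j}.$$
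Let $\mathcal A^+$ consist of $\mathcal A$ and all its probes. Probes of $\mathcal A_K$ touch at most $K+1$ variables. A variable known to be childless, such as $Y$, never needs a real probe, since the agent can overwrite it in the sample.

**Benchmarks.** Let $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$, so that $\mathrm{TV}\le H$, and let
$$d(P,Q)=\max_{a\in\mathcal A}\mathrm{TV}(P_a,Q_a).$$
We compare with agents that are told an order $\pi$, play only in $\mathcal A$, and succeed with probability at least $3/4$ for every $P^*\in\mathcal M_\pi$.

- $N_{\rm opt}(\varepsilon)$ is the least $N\ge1$ such that, for every $\pi$ and every reward $f$, some such agent finds an $\varepsilon$-optimal action in $N$ rounds.
- $N_{\rm est}(\varepsilon)$ is the least $N\ge1$ such that, for every $\pi$, some such agent finds $\hat P$ with $d(\hat P,P^*)\le\varepsilon$ in $N$ rounds.

## 4 Lower Bound without the Extra Intervention

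We first explain why probes are needed. The action set below contains the null intervention and all atomic interventions, as Feng, Xiong and Chen (2023) require.

**Theorem 1 (Lower Bound).** *Let $m\ge4$ be a power of two, $K=m/2$, $Z=\binom mK$ and $0<\eta\le1/4$. There are mechanism classes on $n=2m+\log_2m+2$ binary variables with the following properties for $\mathcal A=\mathcal A_K$.*

*(a) Given the order, $O(m\ln m/\eta^2)$ rounds identify the model exactly with probability $3/4$. Moreover, $N_{\rm est}(\varepsilon)=O(m\ln m/\varepsilon^2)$ for all $\varepsilon\in(0,1)$.*

*(b) Without the order, an agent that plays only in $\mathcal A_K$ needs at least $Z/(140\eta^2)$ rounds to find, with probability $3/4$ in every model, an $\eta/4$-optimal action for the reward $Y$.*

*(c) Suppose that interventions outside $\mathcal A_K$ are allowed but earn reward $0$. If $T\le(Z/125)^3$ and $\eta=T^{-1/3}/4$, then every agent without the order has regret at least $T^{2/3}/250$ in some model.*

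For $\eta=1/4$, parts (a) and (b) separate $O(n\ln n)$ from $2^{\Omega(n)}$. In the construction, the directions of $m$ edges encode the optimal action. These edges are active only when the whole budget is spent elsewhere, so the agent can see the correlations but cannot orient them. The proof is in Appendix A.

## 5 General CCB without Causal Order but with One Extra Intervention

A *reference* $M$ is any family of probability densities $(M_b)_{b\in\mathcal A^+}$. It need not come from a model. For $\mathcal N\subseteq\mathcal M$ and $\mathcal B\in\{\mathcal A,\mathcal A^+\}$, let $\mathcal E=\{Q\in\mathcal N:d(Q,M)\ge\varepsilon\}$. Define the *detection rate*
$$\gamma_\varepsilon(\mathcal N,\mathcal B;M)=\max_{\rho\in\Delta(\mathcal B)}\min_{Q\in\mathcal E}\mathbb E_{b\sim\rho}H^2(Q_b,M_b)=\min_{\nu\in\Delta(\mathcal E)}\max_{b\in\mathcal B}\mathbb E_{Q\sim\nu}H^2(Q_b,M_b).\tag{1}$$
The equality is von Neumann's minimax theorem, and the rate is $\infty$ if $\mathcal E$ is empty. We call a minimizer $\nu$ a *hard prior*. For each $Q\in\mathcal E$ we fix an action $a(Q)\in\mathcal A$ with $\mathrm{TV}(Q_{a(Q)},M_{a(Q)})\ge\varepsilon$.

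> **Algorithm 1: Probe-Estimate**
>
> **Input:** classes $\mathcal F_1,\dots,\mathcal F_n$, action set $\mathcal A$, $\varepsilon\in(0,1)$, $\delta\in(0,1/2]$.
>
> Set $\beta=\ln|\mathcal M|+2\ln(1/\delta)$, and let $w_1$ be uniform on $\mathcal M$. For $t=1,2,\dots$:
>
> 1. Set $M^t_b=\sum_Qw_t(Q)Q_b$ for $b\in\mathcal A^+$, and $\mathcal E_t=\{Q\in\mathcal M:d(Q,M^t)\ge\varepsilon/2\}$.
> 2. If $\mathcal E_t=\emptyset$, return any model.
> 3. Compute $\gamma^t=\gamma_{\varepsilon/2}(\mathcal M,\mathcal A^+;M^t)$ and a maximizer $\rho_t$ in (1).
> 4. Play $b_t\sim\rho_t$, observe $x_t$, and set $w_{t+1}(Q)\propto w_t(Q)Q_{b_t}(x_t)$.
> 5. If $\sum_{s\le t}\gamma^s>2\beta$, return a model $\hat P$ minimizing $\ell(Q)=\sum_{s\le t}\gamma^s\,\mathbb I\{Q\in\mathcal E_s\}$.

**Lemma 2.** *With probability at least $1-\delta$, any model returned by Algorithm 1 satisfies $d(\hat P,P^*)\le\varepsilon$.*

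It remains to bound the detection rate from below. For a known order, the existence of a good learner gives such a bound.

**Lemma 3.** *For every reference $M$, order $\pi$ and $\eta\in(0,1)$,*
$$\frac1{\gamma_\eta(\mathcal M_\pi,\mathcal A;M)}=O\left(\min\left\{N_{\rm est}(\eta/5)+\frac1{\eta^2},\ \frac{N_{\rm opt}(\eta/5)\ln(2|\mathcal A|)}{\eta^2}\right\}\right).$$

We must therefore turn a hard prior on $\mathcal M$ into a hard prior on a single $\mathcal M_\pi$. Conditioning on an order could lose a factor of $n!$. Instead, we assemble new models, all in one order, from the mechanisms of different models in the prior.

In Theorem 1 this fails: mixing the mechanisms of indistinguishable models can produce a model that is easily told apart from them. Our key lemma shows that this cannot happen when the models also agree on probes.

**Lemma 4 (Recombination).** *Let $\nu\in\Delta(\mathcal M)$ satisfy $\mathbb E_{Q\sim\nu}H^2(Q_b,M_b)\le\gamma$ for all $b\in\mathcal A^+$. Let $R$ be a random model such that $\Pr(r_j=g)\le\omega\,\nu(q_j=g)$ for all $j$ and $g\in\mathcal F_j$. Then for all $a\in\mathcal A$,*
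$$\mathbb E\,H^2(R_a,M_a)\le2500\,B\omega n^2\gamma.$$

The bound is linear in $\gamma$, which is why the reduction preserves statistical rates. Next we choose, for each $j$, an order that places $j$ late enough to accommodate almost all of its mechanisms. Let $\mathrm{pre}_\pi(k)$ be the set of nodes before $k$ in $\pi$.

**Lemma 5 (Postponing a Node).** *For every $\nu\in\Delta(\mathcal M)$ and $j\in[n]$, there is an order $\pi_j$ such that*
$$\nu\big(\mathrm{Pa}(q_j)\subseteq\mathrm{pre}_{\pi_j}(j)\big)\ge1-\frac1{2n},\qquad\nu\big(\mathrm{Pa}(q_k)\subseteq\mathrm{pre}_{\pi_j}(k)\big)\ge\frac1{2n^2}\quad\text{for all }k.$$

One of these $n$ orders inherits the hardness of $\nu$.

**Lemma 6 (Removing the Order).** *For every reference $M$ and $\varepsilon\in(0,1)$,*
$$\gamma_\varepsilon(\mathcal M,\mathcal A^+;M)\ge\frac1{10^4Bn^5}\min\left\{\min_\pi\gamma_{\varepsilon/(2n)}(\mathcal M_\pi,\mathcal A;M),\ \frac{\varepsilon^2}{128n}\right\}.$$

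Together, the lemmas give our main result. All proofs are in Appendix B.

**Theorem 7 (One Extra Intervention Replaces the Order).** *For all finite mechanism classes and every finite action set $\mathcal A$, Algorithm 1 plays only in $\mathcal A^+$ and stops within*
$$O\left(Bn^5\ln\frac{|\mathcal M|}\delta\cdot\min\left\{N_{\rm est}\Big(\frac\varepsilon{20n}\Big)+\frac{n^2}{\varepsilon^2},\ \ N_{\rm opt}\Big(\frac\varepsilon{20n}\Big)\frac{n^2\ln(2|\mathcal A|)}{\varepsilon^2}\right\}\right)$$
*rounds, where the constant is absolute. With probability at least $1-\delta$, its output satisfies $d(\hat P,P^*)\le\varepsilon$. On that event, for every reward function, an optimal action for $\hat P$ is $2\varepsilon$-optimal for $P^*$.*

For binary variables, $B=2$, $\ln|\mathcal A|\le n\ln3$ and $\ln|\mathcal M|\le\sum_j\ln|\mathcal F_j|$. The second term in the minimum therefore shows that polynomial sample complexity with a known order implies polynomial sample complexity without it. Here "polynomial" refers to $n$, $1/\varepsilon$ and $\ln|\mathcal M|$. The first term shows that a known-order estimation rate of $\varepsilon^{-c}$, with $c\ge2$, keeps its exponent. The algorithm needs no access to the known-order learner.

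**Remark 8.**

*(i) Infinite classes.* Choose finite subclasses that approximate every mechanism, with the same parents, to total variation $\xi$ at every input. This does not increase either benchmark. By coupling, it changes the law of $T$ rounds by at most $nT\xi$ in total variation. Thus $\ln|\mathcal M|$ can be replaced by a log covering number.

*(ii) Exact graphs.* Suppose that the benchmark agents are told the exact parent sets, and that each class uses at most $\Lambda$ distinct parent sets. Then Theorem 7 holds with a further factor of $\Lambda^2$ (Appendix B.5).

*(iii) The benchmark must range over rewards.* For a single reward, the order may simply state the answer. Let each action set a context $W$ to a permutation of $[m]$. For each permutation $\sigma$, give $V_i$ a mechanism that outputs $1$ exactly when $W=\sigma$ and the variable just before $V_i$ in $\sigma$, if any, equals $1$. The reward $\prod_iV_i$ is nonzero only if all mechanisms use the same $\sigma$ and $W=\sigma$. The order reveals the only candidate for $\sigma$ at no cost. Without the order, $\Omega(m!)$ rounds are needed even with probes, since all unprobed $V_i$ vanish when $W\ne\sigma$.

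## 6 Explicit Sample Complexity and Regret Bounds

A function class has *eluder dimension* at most $D$ at scale $\alpha_0$ (Russo and Van Roy, 2013) if the following holds. For no $\alpha\ge\alpha_0$ are there points $x_1,\dots,x_{D+1}$ and differences $g_1,\dots,g_{D+1}$ of members of the class such that
$$|g_t(x_t)|>\alpha\quad\text{and}\quad\sum_{s<t}g_t(x_s)^2\le\alpha^2\qquad\text{for all }t.$$
For such classes, the same algorithm has a much smaller dependence on $n$.

**Theorem 9.** *Suppose that each class $\{p/B:p\in\mathcal F_j\}$ has eluder dimension at most $D\ge1$ at scale $\varepsilon/(4Bn)$. Then the number of rounds used by Algorithm 1 is*
$$O\left(\frac{B^2n^2D}{\varepsilon^2}\,\ln^2\frac{4Bn}\varepsilon\,\ln\frac{|\mathcal M|}\delta\right).$$

For regret, we run Algorithm 1 and then commit to an optimal action for $\hat P$. We assume only that probes earn nonnegative reward.

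**Corollary 10 (Regret Bound).** *If $N_{\rm est}(\varepsilon)\le D/\varepsilon^2$ for all $\varepsilon\in(0,1)$, this strategy can be tuned to have regret*
$$O\big((Bn^7D\ln(|\mathcal M|T))^{1/3}\,T^{2/3}\big).$$
*If instead the classes in Theorem 9 have eluder dimension at most $D$ at scale $1/(4BnT)$, it can be tuned to have regret $\tilde O\big((B^2n^2D\ln(2|\mathcal M|))^{1/3}T^{2/3}\big)$.*

By Theorem 1(a) and (c), no bound of the form $\mathrm{poly}(n,D,\ln|\mathcal M|)\,T^{c}$ with $c<2/3$ holds under the first hypothesis.

As an example, take BGLMs with weights in $[-1,1]$ and link derivatives in $[\kappa,L]$. A generalized linear class with $n$ bounded parameters and features has eluder dimension $\tilde O(nL^2/\kappa^2)$ (Russo and Van Roy, 2013). Remark 8(i) with $\xi=1/(nT^2)$ gives $\ln|\mathcal M|=\tilde O(n^2)$. The regret is therefore $\tilde O(n^{5/3}(LT/\kappa)^{2/3})$, with signed weights, nonlinear links and no weight gap. The gap-free bound of Feng, Xiong and Chen (2023) is $\tilde O(n^3T^{2/3})$ and covers linear links with nonnegative weights. Their algorithm, however, needs only atomic interventions in place of probes.

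## 7 Future Work

We do not know the best power of $n$ in Theorem 7, or whether the factor $\ln|\mathcal M|$ is needed in the comparison with $N_{\rm est}$. It would be useful to have a computationally efficient reduction that calls a known-order learner as a subroutine. Finally, we assume that every variable with children can be probed. Appendix A shows that some such condition is needed, and it remains to determine which sets of manipulable variables suffice.

# Appendix

## A Proof of Theorem 1

**Construction.** The variables are bits $W_1,\dots,W_m$, an index $I\in[m]$ stored in $\log_2m$ bits, signs $U_1,\dots,U_m,C\in\{\pm1\}$, and $Y$. Each $W_i$ is $0$ unless it is intervened on, and the bits of $I$ are fair. Write $G=\mathbb I\{\sum_iW_i=K\}$, and set $Y=G(1+C)/2$.

Each $U_i$ has two mechanisms. As a *root*, it is a uniform sign. As a *child*, it has
$$\mathbb E[U_i\mid W,I,C]=\eta\,G\,\mathbb I\{I=i\}\,C.$$
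The variable $C$ has one mechanism for each $z\subseteq[m]$ with $|z|\in\{0,K\}$:
$$\mathbb E[C\mid W,I,U_z]=\eta\,G\,\big(\mathbb I\{I\in z\}\,U_I+\mathbb I\{W=\mathbf 1_z\}\big).$$
Acyclicity forces $U_i$ to be a root for $i\in z$. Within $\mathcal A_K$, we have $G=1$ only under the actions $a_s=do(W_s=\mathbf 1)$ with $|s|=K$.

Under any intervention, the density of a model relative to the case $\eta=0$ has at most two nontrivial factors, those of $C$ and $U_I$. It therefore lies in $[1-3\eta,1+4\eta]$ and is at least $3/8$.

**(a)** Play any $a_s$. The statistic $\mathbb I\{I=i\}CU_i$ has variance at most $1/m$. Its mean is $\eta/m$ if $i\in z$ or $U_i$ is a child, and $0$ otherwise. By Bernstein's inequality and a union bound, $O(m\ln m/\eta^2)$ rounds determine all these means with probability $3/4$. When a mean is nonzero, the relative order of $U_i$ and $C$ decides which case holds. This identifies the model.

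For the second claim, use this procedure if $\varepsilon<4\eta$. Otherwise, any two models are within distance $\varepsilon$.

**(b)** Let $Q^z$ be the model in which $C$ uses $z$ and $U_i$ is a child for every $i\notin z$. Given $I$ and $W\ne\mathbf 1_z$, the density of $(U,C)$ is $1+\eta GU_IC$, which does not depend on $z$. When $G=0$, all signs not intervened on are uniform. Hence $Q^z$ and $Q^\emptyset$ agree on every action of $\mathcal A_K$ except $a_z$. For $|z|=K$, the mean reward in $Q^z$ is $(1+\eta)/2$ at $a_z$, $1/2$ at the other $a_s$, and $0$ elsewhere.

The relative density of $Q^\emptyset$ lies in $[1-\eta,1+\eta]$. So for every intervention $b$,
$$\mathrm{KL}(Q^\emptyset_b\,\|\,Q^z_b)\le\chi^2(Q^\emptyset_b\,\|\,Q^z_b)\le\tfrac83(5\eta)^2\le70\eta^2.$$
Consider a $T$-round agent. Let $\mathbb P^z$ be the law of its transcript in $Q^z$, and let $N_0$ be its expected number of plays outside $\mathcal A_K$ in $Q^\emptyset$. The chain rule and the inequalities of Pinsker and Jensen give
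$$\frac1Z\sum_{|z|=K}\mathrm{TV}(\mathbb P^\emptyset,\mathbb P^z)\le\sqrt{35\eta^2(N_0+T/Z)}.\tag{2}$$
In part (b), $N_0=0$ and the agent must output $a_z$ in $Q^z$. Thus $3/4\le1/Z+\sqrt{35\eta^2T/Z}$. Since $Z\ge6$, we get $T\ge Z/(140\eta^2)$.

If $C$ and the $U_i$ cannot be intervened on, the same argument applies with any budget, because each action determines $W$.

**(c)** If $N_0\ge1/(2000\eta^2)$, the regret in $Q^\emptyset$ is at least $N_0/2\ge T^{2/3}/250$. Otherwise, since $\eta^2T/Z\le1/2000$, the right side of (2) is below $0.19$. Then for some $z$, the expected fraction of rounds spent on $a_z$ in $Q^z$ is at most $1/Z+0.19<1/2$. The regret in that model is at least $\eta T/4=T^{2/3}/16$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 2

Let $h_t=\mathbb E_{b\sim\rho_t}H^2(P^*_b,M^t_b)$ and $L_t=M^t_{b_t}(x_t)/P^*_{b_t}(x_t)$. Given the past, $\sqrt{L_t}$ has mean $1-h_t/2\le e^{-h_t/2}$. So $\prod_{s\le t}\sqrt{L_s}\,e^{h_s/2}$ is a nonnegative supermartingale. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$.

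The posterior updates telescope:
$$\prod_{s\le t}M^s_{b_s}(x_s)=\frac1{|\mathcal M|}\sum_Q\prod_{s\le t}Q_{b_s}(x_s).$$
Hence $\prod_{s\le t}L_s\ge1/|\mathcal M|$, and on the event above, $\sum_{s\le t}h_s\le\beta$ for all $t$.

If $P^*\in\mathcal E_s$, then $h_s\ge\gamma^s$. So at a return in step 5, $\ell(\hat P)\le\ell(P^*)\le\beta$. Since $\sum_s\gamma^s>2\beta$, some $\mathcal E_s$ contains neither $\hat P$ nor $P^*$. The same is true at a return in step 2. Both models are then within $\varepsilon/2$ of $M^s$. ∎

### B.2 Proof of Lemma 3

Take an $N$-round learner, extended arbitrarily to all observations. Let $\mathbb P^R$ and $\mathbb P^M$ be the laws of its transcript when observations come from $R$ and $M$. Put
$$J(R)=\mathbb E^M\sum_{t=1}^NH^2(R_{a_t},M_{a_t}).$$
We use the following weak form of the Hellinger chain rule (compare Foster et al., 2021):
$$\mathrm{TV}(\mathbb P^R,\mathbb P^M)\le2J(R)^{1/3}.\tag{3}$$

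To prove it, abort the learner just before the running sum of $H^2(R_{a_t},M_{a_t})$ would exceed $\theta$. The two laws of the aborted transcript have Hellinger affinity at least $1-\theta/2$. This follows by induction on the number of remaining rounds: an action of cost $h\le\theta$ has affinity $1-h/2$, and
$$(1-h/2)\big(1-(\theta-h)/2\big)\ge1-\theta/2.$$
These two laws are therefore within $\sqrt\theta$ in total variation. Under $M$, an abort has probability at most $J(R)/\theta$. So $\mathbb P^M(E)\le\mathbb P^R(E)+\sqrt\theta+J(R)/\theta$ for every event $E$. Letting $\theta$ tend to $J(R)^{2/3}$ gives (3).

Now let $\gamma=\gamma_\eta(\mathcal M_\pi,\mathcal A;M)$ be finite, and let $\nu$ be a hard prior.

**Estimation.** Let $N=N_{\rm est}(\eta/5)$, and suppose that $\gamma\le10^{-4}\min\{1/N,\eta^2\}$. Draw $R,R'\sim\nu$ independently. Then $\mathbb EJ(R)\le N\gamma$. Since $a(R)$ is independent of $R'$,
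$$\Pr\big(\mathrm{TV}(R'_{a(R)},M_{a(R)})\ge\eta/2\big)\le4\gamma/\eta^2.$$
By Markov's inequality and a union bound, some pair has $J(R),J(R')\le10^{-3}$ and $d(R,R')>\eta/2$.

By (3), the learner's output under $M$ is within $\eta/5$ of $R$ with probability at least $0.55$. The same holds for $R'$. These events are disjoint, which is a contradiction. Hence $1/\gamma\le10^4(N+\eta^{-2})$.

**Optimization.** Let $N=N_{\rm opt}(\eta/5)$ and $w_a=\nu(a(R)=a)$. Taking $b=a$ in (1) gives $w_a\le\gamma/\eta^2$, so in particular $\gamma>0$. Define
$$\psi_b(R)=N\,H^2(R_b,M_b)+\mathbb I\{\mathrm{TV}(R_b,M_b)\ge\eta/2\}\in[0,3N].$$
For each $a$ with $w_a>0$, independently draw a representative $R^a\sim\nu(\cdot\mid a(R)=a)$. Put $\Psi_b=\sum_aw_a\psi_b(R^a)$.

The summands lie in $[0,\zeta]$, where $\zeta=3N\gamma/\eta^2$, and $\mathbb E\Psi_b\le N\gamma+4\gamma/\eta^2\le5\zeta/3$. Since $e^x\le1+(e-1)x$ on $[0,1]$, we have $\mathbb Ee^{\Psi_b/\zeta}\le e^3$. Summing over $b$, we can fix representatives for which
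$$\Psi:=\max_{b\in\mathcal A}\Psi_b\le\zeta\,(3+\ln|\mathcal A|).$$

For $w_a>0$, choose an event $E_a$ with $R^a_a(E_a)-M_a(E_a)\ge\eta$, and define the reward
$$f(a,x)=\tfrac12\big(1+\mathbb I\{x\in E_a\}-M_a(E_a)\big).$$
For the other actions, let $f=1/2$. In model $R^a$, action $a$ has mean at least $(1+\eta)/2$, and every action $b$ has mean at most $(1+\mathrm{TV}(R^a_b,M_b))/2$. So every $\eta/5$-optimal $b$ has $\mathrm{TV}(R^a_b,M_b)\ge\eta/2$.

Let $\hat b$ be the output of the learner for $(\pi,f)$. By (3),
$$\tfrac34\le\mathbb P^M\big(\mathrm{TV}(R^a_{\hat b},M_{\hat b})\ge\eta/2\big)+2J(R^a)^{1/3}.$$
Average with weights $w_a$. The first term averages to at most $\Psi$, and $\sum_aw_aJ(R^a)\le\Psi$. Thus $3/4\le\Psi+2\Psi^{1/3}$, which forces $\Psi>10^{-3}$. Hence $1/\gamma\le3000N(3+\ln|\mathcal A|)/\eta^2$. ∎

### B.3 Proof of Lemma 4

Fix $a=do(X_S=s)$. Throughout this subsection, the nodes of $S$ are constants and are deleted from all graphs and sums. Integrals and the $L^2$ norm $\|\cdot\|$ refer to $\bigotimes_{j\notin S}\lambda_j$.

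Given a model $P$ and a conditional density $g$ for node $j$, define
$$e_j(g)=\big\|\sqrt{P_{a+j}}\,(\sqrt g-\sqrt{p_j})\big\|,\qquad\tau_j(g)=1-\int P_{a+j}\,g.$$
The defect $\tau_j(g)$ vanishes unless replacing $p_j$ by $g$ creates a cycle. The main task is to show that it is of second order even when it does.

**Claim 1.** *For any acyclic $R$,*
$$H^2(P_a,R_a)\le\sum_j\big(\tau_j(r_j)+e_j(r_j)^2\big)+\frac12\Big(\sum_je_j(r_j)\Big)^2.$$

*Proof.* On $\{P_a>0\}$, let $y_j=\sqrt{r_j/p_j}-1\ge-1$. Let $s_+$ and $s_-$ be the sums of the positive and negative parts of the $y_j$. Then
$$\prod_j(1+y_j)\ge(1+s_+)(1-s_-)\ge1+\sum_jy_j-\frac14\Big(\sum_j|y_j|\Big)^2.$$
Taking expectations under $P_a$ gives
$$H^2(P_a,R_a)=2-2\,\mathbb E\prod_j(1+y_j)\le-2\sum_j\mathbb Ey_j+\frac12\,\mathbb E\Big(\sum_j|y_j|\Big)^2.$$
We have $\mathbb Ey_j=\int P_{a+j}\sqrt{p_jr_j}-1$. Expanding the square in $e_j(r_j)^2$ therefore gives $-2\mathbb Ey_j=\tau_j(r_j)+e_j(r_j)^2$. Also $\mathbb Ey_j^2\le e_j(r_j)^2$, so Minkowski's inequality finishes the proof. ∎

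**Claim 2.** *For models $P$ and $Q$, let $u_j=H(P_a,Q_a)+\sqrt B\,H(P_{a+j},Q_{a+j})$ and $\bar u=\sum_ju_j$. Then*
$$e_j(q_j)\le u_j\qquad\text{and}\qquad|\tau_j(q_j)|\le77\,u_j\bar u.$$

*Proof.* Let $\Delta_j=\sqrt{Q_{a+j}}-\sqrt{P_{a+j}}$, so that $\sqrt B\,\|\Delta_j\|\le u_j$. The first bound follows from the identity
$$\sqrt{P_{a+j}}\,(\sqrt{q_j}-\sqrt{p_j})=(\sqrt{Q_a}-\sqrt{P_a})-\sqrt{q_j}\,\Delta_j.$$

Fix topological orders of $P$ and $Q$. Let $A_j$ consist of $j$ and its predecessors in the order of $Q$. Let $D_j$ be the set of predecessors of $j$ in the order of $P$. Let $R^j$ use $q_k$ for $k\in A_j$ and $p_k$ elsewhere. It is acyclic: list $A_j$ in the order of $Q$, and then the other nodes in the order of $P$. Put
$$h=\max_jH(P_a,R^j_a).$$
We will bound the defects in terms of $h$, and then $h$ in terms of the defects.

Fix $j$, and let $g$ be the conditional density of $X_j$ given $X_{A_j\cap D_j}$ under $Q_a$. Set $g=1$ where the conditioning density vanishes. Since $g$ is otherwise an average of $q_j$, we have $g\le B$. Its parents precede $j$ in both orders, so
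$$\int P_{a+j}\,g=\int Q_{a+j}\,g=1.\tag{4}$$

The product $\prod_{k\in A_j}q_k$ is the marginal of $Q_a$ on $A_j$. Factor it by the chain rule along the order of $P$. This writes $R^j_a$ as a product of conditional densities along the order of $P$, in which the factor of $j$ is $g$.

Let $\phi$ and $\phi'$ be the marginals of $P_a$ and $R^j_a$ on $D_j$. Their marginals on $D_j\cup\{j\}$ are then $\phi p_j$ and $\phi'g$. Integrating out the later nodes and using the data processing inequality gives
$$e_j(g)=\|\sqrt{\phi g}-\sqrt{\phi p_j}\|\le\|\sqrt{\phi g}-\sqrt{\phi'g}\|+\|\sqrt{\phi'g}-\sqrt{\phi p_j}\|\le2h.\tag{5}$$

By (4) and $\int Q_{a+j}\,q_j=1$,
$$\tau_j(q_j)=\int(Q_{a+j}-P_{a+j})(q_j-g)=\int\big(\Delta_j^2+2\Delta_j\sqrt{P_{a+j}}\big)(q_j-g).$$
Use $|q_j-g|\le B$ for the first term and $|q_j-g|\le2\sqrt B\,|\sqrt{q_j}-\sqrt g|$ for the second. By the Cauchy–Schwarz inequality and (5),
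$$|\tau_j(q_j)|\le B\|\Delta_j\|^2+4\sqrt B\,\|\Delta_j\|\big(e_j(q_j)+e_j(g)\big)\le5u_j^2+8u_jh.\tag{6}$$

Now apply Claim 1 to each $R^j$. Nodes that keep their mechanism from $P$ contribute zero. By (6),
$$h^2\le\sum_k(6u_k^2+8u_kh)+\tfrac12\bar u^2\le\tfrac{13}2\bar u^2+8\bar uh.$$
Hence $h\le9\bar u$. Substituting this into (6) proves the claim. ∎

*Proof of Lemma 4.* Draw $P,Q\sim\nu$ independently of each other and of $R$. Then $\mathbb EH^2(P_b,Q_b)\le4\gamma$ for every $b\in\mathcal A^+$. Since $B\ge1$,
$$\mathbb Eu_j^2\le16B\gamma,\qquad\mathbb E[u_j\bar u]\le16nB\gamma.\tag{7}$$
Put $c_j(P,g)=|\tau_j(g)|+n\,e_j(g)^2\ge0$. Claim 1 and the Cauchy–Schwarz inequality give $H^2(P_a,R_a)\le\sum_jc_j(P,r_j)$, because $1+n/2\le n$.

Each term involves only one mechanism of $R$. The domination hypothesis, Claim 2 and (7) therefore give
$$\mathbb Ec_j(P,r_j)\le\omega\,\mathbb Ec_j(P,q_j)\le1248\,\omega nB\gamma.$$
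Finally, $\mathbb EH^2(R_a,M_a)\le2\,\mathbb EH^2(P_a,R_a)+2\gamma\le2500B\omega n^2\gamma$. ∎

### B.4 Proof of Lemma 5

Build the order from left to right. Let $A\ne[n]$ be the set already placed, and put $w_k=\nu(\mathrm{Pa}(q_k)\subseteq A)$ for $k\notin A$. In any model, the topologically first node outside $A$ has all its parents in $A$. Hence $\sum_{k\notin A}w_k\ge1$.

If some unplaced $k\ne j$ has $w_k\ge1/(2n^2)$, append $k$. Otherwise, $j$ must be unplaced and $w_j\ge1-1/(2n)$, and we append $j$. ∎

### B.5 Proof of Lemma 6

For models $P$ and $Q$, let $\varphi_j=(1-q_j/p_j)_+\in[0,1]$, with $\varphi_j=0$ where $p_j=0$. On $\{P_a>0\}$ we have $\prod_{j\notin S}q_j/p_j\ge1-\sum_{j\notin S}\varphi_j$. So, whatever the two orders are,
$$\mathrm{TV}(P_a,Q_a)\le\sum_{j\notin S}\mathbb E_{P_a}\varphi_j=\sum_{j\notin S}\int P_{a+j}\,(p_j-q_j)_+.\tag{8}$$

Let $\gamma=\gamma_\varepsilon(\mathcal M,\mathcal A^+;M)$ be finite, let $\nu$ be a hard prior, and put $\Gamma=5000Bn^4\gamma$. If $\Gamma>\varepsilon^2/(256n^2)$, the lemma holds. So assume $4n\sqrt\Gamma\le\varepsilon/4$.

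**Step 1: models in a fixed order.** Take $\pi_1,\dots,\pi_n$ from Lemma 5. Let $\mathcal G$ be the event that $\mathrm{Pa}(q_j)\subseteq\mathrm{pre}_{\pi_j}(j)$ for all $j$. Then $\nu(\mathcal G)\ge1/2$. Draw the following, all independently:

- two models $P,Q\sim\nu(\cdot\mid\mathcal G)$;
- for each $j$ and each $k\ne j$, a mechanism $v^j_k$ from the law of $q_k$ under $\nu\big(\cdot\mid\mathrm{Pa}(q_k)\subseteq\mathrm{pre}_{\pi_j}(k)\big)$.

Let $P^j$ and $Q^j$ both use $v^j_k$ at every $k\ne j$. At $j$, let them use $p_j$ and $q_j$ respectively. Both belong to $\mathcal M_{\pi_j}$. Lemma 4 applies with $\omega=2n^2$ and gives
$$\mathbb EH^2(R_b,M_b)\le\Gamma\qquad\text{for all }b\in\mathcal A\text{ and }R\in\{P,P^j,Q^j\}.\tag{9}$$

**Step 2: one mechanism carries the deviation.** Let $a=a(Q)$, with intervened set $S$. For $j\notin S$, the models $P^j$ and $Q^j$ differ only at $j$, so $\mathbb E_{P^j_a}\varphi_j=\mathrm{TV}(P^j_a,Q^j_a)$. Since $\varphi_j\in[0,1]$, inequality (8) gives
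$$\mathrm{TV}(P_a,Q_a)\le\sum_{j=1}^n\big[\mathrm{TV}(P_a,P^j_a)+\mathrm{TV}(P^j_a,Q^j_a)\big].$$
Applying the triangle inequality through $M_a$ yields
$$\varepsilon\le\mathrm{TV}(Q_a,M_a)\le V+\sum_{j=1}^n\mathrm{TV}(Q^j_a,M_a),$$
where
$$V=(n+1)\,\mathrm{TV}(P_a,M_a)+2\sum_{j=1}^n\mathrm{TV}(P^j_a,M_a).$$

The action $a$ depends only on $Q$, so it is independent of $P$ and of every $P^j$. By (9), $\mathbb EV\le(3n+1)\sqrt\Gamma\le\varepsilon/4$. Thus $V\le\varepsilon/2$ with probability at least $1/2$, and in that case $d(Q^j,M)\ge\varepsilon/(2n)$ for some $j$. It follows that some fixed $j$ satisfies
$$\Pr\big(d(Q^j,M)\ge\varepsilon/(2n)\big)\ge\frac1{2n}.$$

**Step 3: conditioning.** The law of $Q^j$ given this event is a feasible prior in (1) for $\gamma_{\varepsilon/(2n)}(\mathcal M_{\pi_j},\mathcal A;M)$. By (9), its value is at most $2n\Gamma=10^4Bn^5\gamma$. ∎

For Remark 8(ii), condition each $v^j_k$ further on its most likely parent set. This multiplies $\omega$ and $\Gamma$ by $\Lambda$. In Step 3, also condition on the most likely parent set of $q_j$, which costs another factor of $\Lambda$. The resulting prior lives on a single graph. The proof of Lemma 3 applies unchanged to the models with that graph.

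### B.6 Proof of Theorem 7

Apply Lemma 6 with accuracy $\varepsilon/2$ and Lemma 3 with $\eta=\varepsilon/(4n)$. In every round, $1/\gamma^t$ is then at most $O(Bn^5)$ times the minimum in the theorem. Step 5 stops the algorithm within $1+2\beta\sup_t(1/\gamma^t)$ rounds, and Lemma 2 gives correctness. If $d(\hat P,P^*)\le\varepsilon$, the mean of every reward at every action in $\mathcal A$ differs by at most $\varepsilon$ between the two models. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 9

We use a decoupling inequality of the kind found in Foster et al. (2021), and include a proof.

**Claim 3.** *Consider a class of $[0,1]$-valued functions with eluder dimension at most $D$ at scale $\alpha_0<1$. Let $(g_t,x_t)$ be i.i.d. pairs, each consisting of a difference of two members and a point. Put $v=\mathbb E\,g_1(x_2)^2$. Then*
$$\mathbb E|g_1(x_1)|\le\alpha_0+2\sqrt{Dv}\,\ln(1/\alpha_0).$$

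*Proof.* Fix $\alpha\ge\alpha_0$ and let $p=\Pr(|g_1(x_1)|>\alpha)$. Among $m$ pairs, call $t$ good if $|g_t(x_t)|>\alpha$ and $\sum_{s<t}g_t(x_s)^2\le\alpha^2$. At most $D$ indices are good. By Markov's inequality, each is good with probability at least $p-(m-1)v/\alpha^2$. Hence
$$p\le D/m+(m-1)v/\alpha^2.$$
Taking $m=\lceil\alpha\sqrt{D/v}\rceil$, or $m\to\infty$ if $v=0$, gives $p\le2\sqrt{Dv}/\alpha$. Integrate over $\alpha\in[\alpha_0,1]$. ∎

Let $\gamma=\gamma_{\varepsilon/2}(\mathcal M,\mathcal A^+;M)$ be finite, with hard prior $\nu$. Draw $P,Q\sim\nu$ independently and put $a=a(Q)$. Let $g^j=(q_j-p_j)/B$ and draw $x^j\sim P_{a+j}$. If $a$ intervenes on $j$, let $x^j$ instead be a dummy point at which all functions vanish. By (8),
$$\frac\varepsilon2\le\mathbb E\,\mathrm{TV}(P_a,M_a)+\mathbb E\,\mathrm{TV}(P_a,Q_a)\le\sqrt\gamma+B\sum_j\mathbb E|g^j(x^j)|.$$

For any fixed $b\in\mathcal A$ that does not intervene on $j$, Claim 2 and (7), applied at $b$, give
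$$\mathbb E\int P_{b+j}\,(g^j)^2\le\frac4B\,\mathbb E\,e_j(q_j)^2\le64\gamma.$$
Apply Claim 3 to $(g^j,x^j)$ conditionally on $P$, with $\alpha_0=\varepsilon/(4Bn)$. The last display shows that $v$ has mean at most $64\gamma$. By Jensen's inequality,
$$\frac\varepsilon2\le\sqrt\gamma+\frac\varepsilon4+16Bn\sqrt{D\gamma}\,\ln\frac{4Bn}\varepsilon.$$
Thus $1/\gamma=O\big(B^2n^2D\,\varepsilon^{-2}\ln^2(4Bn/\varepsilon)\big)$ for every reference $M$. The stopping rule gives the theorem. ∎

### C.2 Proof of Corollary 10

Let $T\ge2$ and $\delta=1/T$. For $1/T\le\varepsilon<1$, Algorithm 1 stops within $\Theta/\varepsilon^2$ rounds. Under the first hypothesis, Theorem 7 gives $\Theta=O(Bn^7D\ln(|\mathcal M|T))$. Under the second, Theorem 9 gives $\Theta=\tilde O(B^2n^2D\ln(2|\mathcal M|))$. We may take $\Theta\ge1$.

Each exploration round costs at most $1$. Each later round costs at most $2\varepsilon$, except on an event of probability $1/T$. The regret is therefore at most $\Theta/\varepsilon^2+2\varepsilon T+1$. If $\Theta<T$, choose $\varepsilon=(\Theta/T)^{1/3}$. Otherwise, the trivial bound $T$ suffices. ∎
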